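\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\HC}{{\mathcal H_{\mathbb C}}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\title[Multiple eigenvalues under Hamiltonian perturbations]{Structured conditioning of multiple eigenvalues under Hamiltonian perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the structured H\"older condition number of an eigenvalue with arbitrary Jordan structure. For complex Hamiltonian perturbations, in any unitarily invariant norm, it is the maximum over one real parameter of a weighted numerical radius, and it is attained at an explicit matrix of rank at most two. In the Frobenius norm, for real Hamiltonian perturbations and indeed for any real linear structure, it is a max--min over right and left eigenvectors of the expression known for simple eigenvalues; when it is nonzero, every worst-case perturbation is the normalized projection of a rank-one matrix. We deduce that, in the Frobenius norm, the real Hamiltonian condition number is at least $1/2$ times the unstructured one and at least $1/\sqrt3$ times the complex Hamiltonian one. Both constants are optimal.
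\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

When an eigensolver returns the exact spectrum of a nearby matrix with the same structure as the data, the accuracy of its output is governed by structured condition numbers. For Hamiltonian matrices these are needed at multiple eigenvalues as well as at simple ones. For instance, an imaginary eigenvalue can leave the imaginary axis only by coalescing with another one, a mechanism which is central to the study of passive systems; see \cite{MX08,ABKMM11}.

Our starting point is the work of Butt\`a and Noschese \cite{BN12}. Let $\lambda$ be a simple eigenvalue of a Hamiltonian matrix, with unit right and left eigenvectors $x$ and $y$, and measure perturbations in the Frobenius norm. They prove that, for a suitable choice of phases, the structured condition number is the norm of the projection of $yx^*$ onto the complex Hamiltonian matrices, divided by $|y^*x|$, and that the normalized projection is a worst-case perturbation. They also obtain a real counterpart. For simple eigenvalues and other structures, see \cite{BK04,KKT06,NP06,NP07}.

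The case of a single Jordan block is treated by Karow \cite{K10}. For an arbitrary eigenvalue, Lidskii's perturbation theory \cite{MBO97} leads to the structured H\"older condition numbers of Kressner, Pel\'aez and Moro \cite{KPM09}, which are related to $\mu$-values in \cite{K11b}. As soon as there are two Jordan blocks of maximal size, one has to maximize a spectral radius, which is not a convex function of the perturbation. In \cite{KPM09} the structured and unstructured condition numbers are compared for many structures, the Hamiltonian one included; the outcome is an equality in some cases and a two-sided estimate in others. In the spectral norm, the $\mu$-values for complex Hamiltonian perturbations are computed in \cite{K11a}. We do not know of an earlier extension of the Frobenius norm formulae of \cite{BN12}, or of their description of the maximizers, to arbitrary eigenvalues.

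We provide such an extension, for every real linear space $\mc S$ of perturbations. For a semisimple eigenvalue and the Frobenius norm it reads
\[
\kappa_{\mc S}(\lambda)=\max_x\,\min_y\,\max_{\theta\in\bb R}\frac{\|(\rme^{\rmi\theta}yx^*)|_{\mc S}\|_F}{|y^*x|}\;,
\]
where $x$ and $y$ run over the right and left eigenvectors with $y^*x\neq0$, and $A|_{\mc S}$ is the projection of $A$ onto $\mc S$. Defective eigenvalues obey a formula of the same kind. If $\kappa_{\mc S}(\lambda)>0$, each worst-case perturbation is the normalized projection associated with an optimal pair $(x,y)$. For complex Hamiltonian perturbations we remove the restriction on the norm too, and give a formula in terms of numerical radii which holds in every unitarily invariant norm.

The max--min formula turns inequalities for pairs of vectors into inequalities for arbitrary eigenvalues. In this way we find the optimal constants, in the Frobenius norm, for the comparison of real Hamiltonian conditioning with unstructured and with complex Hamiltonian conditioning. The second constant is $1/\sqrt3$. The value $1/\sqrt2$ stated in \cite[Section 3]{BN12} is too large, already for a simple eigenvalue of a $4\times4$ matrix.

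The two formulae are proved in Section \ref{sec:2}, and Section \ref{sec:3} deals with real Hamiltonian perturbations. The examples of Section \ref{sec:4} establish the optimality of the constants. Section \ref{sec:5} summarizes the results and the questions left open.

\section{Structured conditioning of multiple eigenvalues}
\label{sec:2}

Let $J=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}$. The spaces of complex and of real Hamiltonian matrices of order $2n$ are
\[
\HC=\{JS\colon S=S^*\in\bb C^{2n\times2n}\}\;,\qquad \mc H=\{JS\colon S=S^T\in\bb R^{2n\times2n}\}\;.
\]
More generally, a \emph{structure} is a real linear subspace $\mc S$ of $\bb C^{2n\times2n}$. We write $A|_{\mc S}$ for the orthogonal projection of $A$ onto $\mc S$ with respect to $\langle A,B\rangle=\Re\Tr(A^*B)$. Given a norm on $\bb C^{2n\times 2n}$, we set $\mc B_{\mc S}=\{E\in\mc S\colon\|E\|\le1\}$. Unitarily invariant norms are always scaled so that $\|yx^*\|=\|x\|_2\|y\|_2$. The spectral radius of $A$ is $\rho(A)$, and its numerical radius is $\nu(A)=\max_{\|v\|_2=1}|v^*Av|$.

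Let $\lambda$ be an eigenvalue of $Q\in\bb C^{2n\times2n}$, with spectral projector $P$, and let $m$ be the size of its largest Jordan blocks. We put
\[
N=(Q-\lambda I)^{m-1}P\;,\qquad M=NJ\;.
\]
The rank $r\ge1$ of $N$ is the number of blocks of size $m$, and
\begin{equation}
\label{res}
(zI-Q)^{-1}=(z-\lambda)^{-m}\big(N+O(|z-\lambda|)\big)\qquad\text{as } z\to\lambda\;.
\end{equation}
Fix a closed disc $D$ centred at $\lambda$ and containing no other eigenvalue of $Q$. For small $E$, let $d(E)$ be the largest value of $|z-\lambda|^m$ over the eigenvalues $z\in D$ of $Q+E$. The structured H\"older condition number is
\[
\kappa_{\mc S}(\lambda)=\lim_{t\downarrow0}\ \sup_{E\in\mc B_{\mc S}}\frac{d(tE)}{t}\;.
\]
For a simple eigenvalue this is the usual structured condition number. We drop the subscript when $\mc S=\bb C^{2n\times 2n}$. The next fact is known \cite{MBO97,KPM09,K11b}; we include its short proof.

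\begin{proposition}
\label{prop:1}
As $t\downarrow0$, $d(tE)/t\to\rho(NE)$ uniformly for $E$ in bounded sets. Hence
\begin{equation}
\label{kappa}
\kappa_{\mc S}(\lambda)=\max_{E\in\mc B_{\mc S}}\rho(NE)\;.
\end{equation}
\end{proposition}

\begin{proof}
Let $t_k\downarrow0$ and $E_k\to E$. A point $z=\lambda+t_k^{1/m}\zeta\in D$, $\zeta\ne0$, is an eigenvalue of $Q+t_kE_k$ if and only if $\zeta$ is a zero of $f_k(\zeta)=\det(I-t_k(zI-Q)^{-1}E_k)$. By \eqref{res}, these zeros are bounded uniformly in $k$, and $f_k(\zeta)\to\det(I-\zeta^{-m}NE)$ locally uniformly on $\bb C\setminus\{0\}$. Hurwitz's theorem gives $d(t_kE_k)/t_k\to\rho(NE)$.
\end{proof}

The maximizers in \eqref{kappa} are called \emph{worst-case perturbations}. In any unitarily invariant norm we have $\kappa(\lambda)=\|N\|_2$, the maximum being attained at a rank-one matrix built from leading singular vectors of $N$.

We shall need to control $\rho(NZ)$ on the set
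\[
\mc K_{\mc S}=\Big\{\sum_{j=1}^kc_jE_j\colon\ k\ge1,\ E_j\in\mc B_{\mc S},\ c_j\in\bb C,\ \sum_{j=1}^k|c_j|\le1\Big\}\;.
\]
This is the convex hull of $\{\rme^{\rmi\theta}E\colon \theta\in\bb R,\ E\in\mc B_{\mc S}\}$, so it is compact. We use Vesentini's theorem \cite{V68}: if $F$ is a holomorphic matrix-valued function of one variable, then $\rho(F(\zeta))$ is subharmonic. The analytic discs in the next proof come from the theory of complexified polynomials \cite{MST99}, where the same constants $4/\pi$ and $1$ occur; see in particular Mu\~noz-Fern\'andez and Rodr\'iguez-Vidanes \cite{MR26}.

\begin{proposition}
\label{prop:2}
For every structure $\mc S$, every norm and every $Z\in\mc K_{\mc S}$, we have $\rho(NZ)\le\frac4\pi\kappa_{\mc S}(\lambda)$. In the Frobenius norm, $\rho(NZ)\le\kappa_{\mc S}(\lambda)$.
\end{proposition}

\begin{proof}
Write $Z=\sum c_jE_j=A+\rmi B$, where $A=\sum(\Re c_j)E_j$ and $B=\sum(\Im c_j)E_j$ belong to $\mc S$. The function $F_{A,B}(\zeta)=A+\rmi B+\zeta(A-\rmi B)$ satisfies $F_{A,B}(0)=Z$ and
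\begin{equation}
\label{disc}
F_{A,B}(\rme^{2\rmi\theta})=2\rme^{\rmi\theta}(A\cos\theta+B\sin\theta)\;.
\end{equation}
Since $\|A\cos\theta+B\sin\theta\|\le\sum|\Re(c_j\rme^{-\rmi\theta})|$, the submean inequality yields
\[
\rho(NZ)\le\frac{2\kappa_{\mc S}(\lambda)}\pi\sum_j\int_0^\pi|\Re(c_j\rme^{-\rmi\theta})|\,\mathrm d\theta\le\frac4\pi\kappa_{\mc S}(\lambda)\;.
\]

Now consider the Frobenius norm. Multiplying all the $c_j$ by a common phase does not change $\rho(NZ)$, and the phase $\rmi$ reverses the sign of $\langle A,B\rangle$. By continuity we may thus assume $\langle A,B\rangle=0$. Let $\alpha=\|A\|_F$, $\beta=\|B\|_F$, $A_0=A/\alpha$ and $B_0=B/\beta$, with $0/0=0$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\alpha+\beta=\sum_j\big(\Re c_j\,\langle A_0,E_j\rangle+\Im c_j\,\langle B_0,E_j\rangle\big)\le\sum_j|c_j|\,\|E_j\|_F\le1\;.
\]
If $\alpha+\beta=0$ then $Z=0$. Otherwise,
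\[
Z=\frac{\alpha+\beta}2\,F_{A_0,B_0}\Big(\frac{\alpha-\beta}{\alpha+\beta}\Big)\;.
\]
As $\|A_0\cos\theta+B_0\sin\theta\|_F\le1$, identity \eqref{disc} gives $\rho(NF_{A_0,B_0}(\zeta))\le2\kappa_{\mc S}(\lambda)$ for $|\zeta|=1$. By the maximum principle this bound holds for $|\zeta|\le1$, and the claim follows.
\end{proof}

The spaces $\mc X=\range N$ and $\mc Y=\range N^*$ have dimension $r$. Their nonzero elements are the right and left eigenvectors which head Jordan chains of length $m$. For $x\in\mc X$ and $y\in\mc Y$ we define
\[
[x,y]=y^*v\;,\qquad\text{where } Nv=x\;.
\]
The choice of $v$ is irrelevant, because $\mc Y$ is the orthogonal complement of $\ker N$. For the same reason, if $x\ne0$ then $[x,y]=1$ for some $y\in\mc Y$. If $\lambda$ is semisimple, then $\mc X$ and $\mc Y$ are the full eigenspaces and $[x,y]=y^*x$. Next we set
\[
h_{\mc S}(x,y)=\max_{E\in\mc B_{\mc S}}|y^*Ex|\;,\qquad
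\gamma_{\mc S}(\lambda)=\sup_{x\in\mc X\setminus\{0\}}\ \min_{\substack{y\in\mc Y\\ [x,y]=1}}h_{\mc S}(x,y)\;.
\]
The minimum is attained, being that of a seminorm on a finite-dimensional affine space. We call $(x,y)$ an \emph{optimal pair} if $x$ attains the supremum and $y$ attains the corresponding minimum. Since $\langle\rme^{\rmi\theta}yx^*,E\rangle=\Re(\rme^{-\rmi\theta}y^*Ex)$, in the Frobenius norm we have
\begin{equation}
\label{hF}
h_{\mc S}(x,y)=\max_{\theta\in\bb R}\|(\rme^{\rmi\theta}yx^*)|_{\mc S}\|_F\;.
\end{equation}

\begin{theorem}
\label{teo:1}
Let $\lambda$ be any eigenvalue of $Q\in\bb C^{2n\times2n}$, and let $\mc S$ be any structure. In the Frobenius norm,
\begin{equation}
\label{maxmin}
\kappa_{\mc S}(\lambda)=\gamma_{\mc S}(\lambda)=\max_{x\in\mc X\setminus\{0\}}\ \min_{\substack{y\in\mc Y\\ [x,y]=1}}\ \max_{\theta\in\bb R}\|(\rme^{\rmi\theta}yx^*)|_{\mc S}\|_F\;.
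\end{equation}
If this number is positive, every worst-case perturbation has the form
\begin{equation}
\label{worst}
E=\frac{(\rme^{\rmi\theta}yx^*)|_{\mc S}}{\|(\rme^{\rmi\theta}yx^*)|_{\mc S}\|_F}\;,
\end{equation}
where $(x,y)$ is an optimal pair and $\theta$ is a maximizer in \eqref{hF}; conversely, for each optimal pair, at least one such $\theta$ makes \eqref{worst} a worst-case perturbation.

In an arbitrary norm,
\begin{equation}
\label{pi4}
\frac\pi4\,\gamma_{\mc S}(\lambda)\le\kappa_{\mc S}(\lambda)\le\gamma_{\mc S}(\lambda)\;.
\end{equation}
\end{theorem}

\begin{remark}
\label{rem:1}
The matrix $J^T(A|_{\HC})$ is the Hermitian part of $J^TA$, and the Hermitian part of a matrix $B$ has squared Frobenius norm $\frac12(\|B\|_F^2+\Re\Tr B^2)$. Hence, in the Frobenius norm,
\begin{equation}
\label{hC}
h_{\HC}(x,y)^2=\tfrac12\big(\|x\|_2^2\|y\|_2^2+|y^*Jx|^2\big)\;,
\end{equation}
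and $\theta$ is a maximizer in \eqref{hF} exactly when $\rme^{-\rmi\theta}y^*Jx$ is real. For a simple eigenvalue, $x$ and $y$ are unique up to scaling, and we recover \cite[Theorem 2.2]{BN12} together with its normalization. More generally, if $r=1$ then $N=xy^*$ with $[x,y]=1$ and $\rho(NE)=|y^*Ex|$, so that $\kappa_{\mc S}(\lambda)=\gamma_{\mc S}(\lambda)$ in every norm. For $r=2$ this equality can fail in the spectral norm; see Example 4.3.
\end{remark}

\begin{proof}[Proof of Theorem \ref{teo:1}]
Let $g(x)$ denote the minimum in the definition of $\gamma_{\mc S}(\lambda)$. The definition of $[x,y]$ shows that, for any matrix $Z$,
\begin{equation}
\label{pair}
NZx=\xi x\,,\ \xi\ne0\quad\Longrightarrow\quad x\in\mc X\ \text{ and }\ y^*Zx=\xi\,[x,y]\ \text{ for all } y\in\mc Y\;.
\end{equation}
Thus, if $E\in\mc B_{\mc S}$ and $\xi\neq0$ is an eigenvalue of $NE$ with eigenvector $x$, then $|\xi|\le g(x)$. This proves $\kappa_{\mc S}(\lambda)\le\gamma_{\mc S}(\lambda)$.

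For the opposite direction, fix $x\in\mc X\setminus\{0\}$. We claim that
\begin{equation}
\label{sep}
NZx=g(x)\,x\qquad\text{for some } Z\in\mc K_{\mc S}\;.
\end{equation}
Take any $w\in\bb C^{2n}$ and put $y=N^*w\in\mc Y$. Then $w^*x=[x,y]$, and by homogeneity
\[
\Re\big(w^*g(x)x\big)\le g(x)\,|[x,y]|\le h_{\mc S}(x,y)=\max_{Z\in\mc K_{\mc S}}\Re(w^*NZx)\;.
\]
So no hyperplane strictly separates $g(x)x$ from the compact convex set $\{NZx\colon Z\in\mc K_{\mc S}\}$, which proves \eqref{sep}. In particular $g(x)\le\rho(NZ)$. Proposition \ref{prop:2} now gives \eqref{pi4} and, in the Frobenius norm, $\gamma_{\mc S}(\lambda)=\kappa_{\mc S}(\lambda)$.

For the rest of the proof we use the Frobenius norm and write $\kappa_{\mc S}$ for $\kappa_{\mc S}(\lambda)$. If $\kappa_{\mc S}=0$, every $x$ attains the supremum. Assume $\kappa_{\mc S}>0$. Suppose that $(x,y)$ is an optimal pair and that $E\in\mc B_{\mc S}$ satisfies $y^*Ex=\rme^{\rmi\theta}\kappa_{\mc S}$. Then
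\begin{equation}
\label{cs}
\kappa_{\mc S}=\langle(\rme^{\rmi\theta}yx^*)|_{\mc S},E\rangle\le\|(\rme^{\rmi\theta}yx^*)|_{\mc S}\|_F\le h_{\mc S}(x,y)=\kappa_{\mc S}\;.
\end{equation}
Equality holds throughout, so $\theta$ is a maximizer in \eqref{hF} and $E$ is given by \eqref{worst}.

Let $E$ be a worst-case perturbation, and let $NEx=\xi x$ with $x\ne0$ and $|\xi|=\kappa_{\mc S}$. Then $\kappa_{\mc S}\le g(x)\le\gamma_{\mc S}(\lambda)=\kappa_{\mc S}$, so $x$ attains the supremum. If $y$ is a corresponding minimizer, \eqref{pair} gives $y^*Ex=\xi$, and \eqref{cs} applies.

Conversely, let $(x,y)$ be an optimal pair. Take $Z=\sum c_jE_j$ as in \eqref{sep}, with all $c_j\ne0$. By \eqref{pair}, $\sum c_j\,y^*E_jx=\kappa_{\mc S}=h_{\mc S}(x,y)$. Therefore each $E_j$ maximizes the real quadratic form $E\mapsto|y^*Ex|^2$ on $\mc B_{\mc S}$. These maximizers form the unit sphere of a subspace $\mc S_0\subset\mc S$, the leading eigenspace of the form. Since $Z\in\mc K_{\mc S_0}$, Proposition \ref{prop:2} gives $\kappa_{\mc S_0}(\lambda)\ge\rho(NZ)\ge\kappa_{\mc S}$. Hence some unit element $E$ of $\mc S_0$ is a worst-case perturbation for $\mc S$. It satisfies $|y^*Ex|=\kappa_{\mc S}$, and \eqref{cs} applies again.
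\end{proof}

For $\mc S=\HC$ there is a more explicit formula, valid in all unitarily invariant norms. Given such a norm, define for $0\le b\le1$ and for unit vectors $v$
\[
\Phi(b)=\|\diag(1,b,0,\dots,0)\|\;,\qquad \omega_b=\nu\begin{pmatrix}(1-b)M&0\\2\sqrt b\,M&0\end{pmatrix},
\]
and let $\omega_b(v)$ be the largest root of
\begin{equation}
\label{quad}
\omega^2=(1-b)\,|v^*Mv|\,\omega+b\,\|Mv\|_2^2\;.
\end{equation}

\begin{theorem}
\label{teo:2}
Let $\lambda$ be any eigenvalue of $Q\in\bb C^{2n\times2n}$. Then $\omega_b=\max_{\|v\|_2=1}\omega_b(v)$ and, in every unitarily invariant norm,
\begin{equation}
\label{radius}
\kappa_{\HC}(\lambda)=\max_{0\le b\le1}\frac{\omega_b}{\Phi(b)}\;.
\end{equation}
Let $b$ and $v$ attain these maxima, put $w=Mv$, and choose $\xi\in\bb C$ with $|\xi|=\omega_b$ and $\xi\,w^*v\ge0$. Then a worst-case perturbation is
\begin{equation}
\label{rank2}
E=\frac{1}{\Phi(b)}\,J\left(\frac{f_+f_+^*}{\|f_+\|_2^2}-b\,\frac{f_-f_-^*}{\|f_-\|_2^2}\right),\qquad f_+=\xi v+bw\;,\quad f_-=w-\xi v\;,
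\end{equation}
where a term is omitted if its vector vanishes.
\end{theorem}

\begin{proof}
Write a unit vector of $\bb C^{4n}$ as $(v\cos\phi,v'\sin\phi)$, with unit vectors $v,v'$ and $\phi\in[0,\pi/2]$. On it, the quadratic form of the matrix defining $\omega_b$ equals
\[
(1-b)\cos^2\phi\ v^*Mv+2\sqrt b\,\cos\phi\sin\phi\ (v')^*Mv\;.
\]
Maximizing its modulus over $v'$ and then over $\phi$ gives the largest eigenvalue of
\[
\begin{pmatrix}(1-b)|v^*Mv|&\sqrt b\,\|Mv\|_2\\ \sqrt b\,\|Mv\|_2&0\end{pmatrix},
\]
which is $\omega_b(v)$. This proves the first assertion.

By \eqref{kappa}, $\kappa_{\HC}(\lambda)$ is the maximum of $\rho(MS)=\rho(SM)$ over the Hermitian matrices $S$ with $\|S\|=1$. Take such an $S$ and put $T=S/\|S\|_2$. After a change of sign we may assume that $1$ is an eigenvalue of $T$. Let $b$ be the least number in $[0,1]$ such that $T+bI\ge0$. The second singular value of $T$ is at least $b$, whence $\|S\|_2\le1/\Phi(b)$. Moreover $(I-T)(T+bI)\ge0$, that is, $T^2\le(1-b)T+bI$. If $TMv=\xi v$ with $\|v\|_2=1$, and $w=Mv$, we obtain
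\[
|\xi|^2=w^*T^2w\le(1-b)\,w^*Tw+b\|w\|_2^2\le(1-b)\,|v^*Mv|\,|\xi|+b\|Mv\|_2^2\;.
\]
Hence $|\xi|\le\omega_b(v)\le\omega_b$, and $\rho(SM)\le\omega_b/\Phi(b)$.

Now let $b,v,w,\xi$ be as in the statement. By \eqref{quad},
\[
f_-^*f_+=(1-b)\,\omega_b\,|v^*Mv|+b\|Mv\|_2^2-\omega_b^2=0\;.
\]
So the Hermitian matrix $T$ in parentheses in \eqref{rank2} satisfies $Tf_+=f_+$, $Tf_-=-bf_-$ and $\|T\|\le\Phi(b)$. Since $f_++f_-=(1+b)w$ and $f_+-bf_-=(1+b)\xi v$, we get $TMv=Tw=\xi v$. Therefore $E\in\mc B_{\HC}$ and $\rho(NE)\ge\omega_b/\Phi(b)$.
\end{proof}

\begin{remark}
\label{rem:2}
The matrix $M$ is the orthogonal direct sum of a zero matrix and of its compression to $\range M+\range M^*$. Thus \eqref{radius} only requires numerical radii of matrices of order at most $4r$. By a formula of Mathias and Okubo \cite{MO94}, $\omega_b$ is the Sz.-Nagy--Foia\c{s} operator radius of $M$ with parameter $2/(1+b)$. It interpolates between $\omega_0=\nu(M)$ and $\omega_1=\|M\|_2$.

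In the Frobenius norm $\Phi(b)=\sqrt{1+b^2}$. In the trace norm $\Phi(b)=1+b$, and \eqref{radius} reduces to
\[
\kappa_{\HC}(\lambda)=\nu(NJ)\;.
\]
Indeed, the matrix $\frac1{1+b}\left(\begin{smallmatrix}1-b&0\\2\sqrt b&0\end{smallmatrix}\right)$ has singular values $1$ and $0$, so it is the mean of two unitary matrices. Diagonalizing a unitary $U$ shows that $\nu(U\otimes M)=\nu(M)$. Hence $\omega_b\le(1+b)\nu(M)$, with equality at $b=0$.
\end{remark}

We can now decide exactly when the complex Hamiltonian structure leaves the conditioning unchanged. For simple eigenvalues in the Frobenius norm, compare \cite[Remark 2.4 and Proposition 2.5]{BN12}; for bounds like \eqref{two} in the spectral and Frobenius norms, see \cite{KPM09}.

\begin{proposition}
\label{prop:3}
Let $\lambda$ be any eigenvalue of $Q\in\HC$. In every unitarily invariant norm,
\begin{equation}
\label{two}
\kappa(\lambda)/\Phi(1)\le\kappa_{\HC}(\lambda)\le\kappa(\lambda)\;.
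\end{equation}
If $\Phi(1)>1$, then $\kappa_{\HC}(\lambda)=\kappa(\lambda)$ if and only if $\Re\lambda=0$.
\end{proposition}

\begin{proof}
The upper bound is trivial, and the lower bound is the term $b=1$ of \eqref{radius}.

Let $\Re\lambda=0$. For imaginary $z$ outside the spectrum, the matrix $(zI-Q)^{-1}J=(zJ^T-J^TQ)^{-1}$ is Hermitian. Letting $z\to\lambda$ in \eqref{res}, we see that $\rmi^{-m}M$ is Hermitian. Thus $\omega_0=\|M\|_2=\kappa(\lambda)$, and equality follows because $\Phi(0)=1$.

Conversely, let $\Phi(1)>1$ and $\kappa_{\HC}(\lambda)=\|M\|_2$. We have $\Phi(b)\ge1$ and, by \eqref{quad}, $\omega_b\le\|M\|_2$. Hence $\omega_b(v)=\|M\|_2$ for some $b<1$ and some unit vector $v$. Then \eqref{quad} forces $|v^*Mv|=\|M\|_2$, so that $Mv$ and $M^*v$ are nonzero multiples of $v$. It follows that $v\in\mc X$ and $Jv\in\mc Y$, whence $Qv=\lambda v$ and $Q^*Jv=\bar\lambda Jv$. As $Q^*J=-JQ$, we conclude that $\bar\lambda=-\lambda$.
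\end{proof}

\section{Structured conditioning under real Hamiltonian perturbations}
\label{sec:3}

For real data it is natural to admit only real perturbations. For a simple eigenvalue, this lowers the condition number in the Frobenius norm by a factor of at most $\sqrt2$; see \cite{BK04} and, for real structures and their complexifications, \cite{KKT06}. For multiple eigenvalues and unstructured real perturbations, the factor $2$ is obtained in \cite{KPM09}.

Theorem \ref{teo:1} shows that multiplicity causes no loss in such comparisons. Indeed, for any two structures and in the Frobenius norm,
\begin{equation}
\label{transfer}
h_{\mc S}\le C\,h_{\mc S'}\ \text{ on }\mc X\times\mc Y\quad\Longrightarrow\quad\kappa_{\mc S}(\lambda)\le C\,\kappa_{\mc S'}(\lambda)\;.
\end{equation}
If $\mc S$ consists of real matrices, splitting a perturbation into its real and imaginary parts gives $h_{\mc S+\rmi\mc S}\le\sqrt2\,h_{\mc S}$. Hence, for every eigenvalue,
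\begin{equation}
\label{sqrt2}
\kappa_{\mc S+\rmi\mc S}(\lambda)\le\sqrt2\,\kappa_{\mc S}(\lambda)\;.
\end{equation}
The space $\HC$ differs from $\mc H+\rmi\mc H$, and its comparison with $\mc H$ is part of the next theorem. We set
\[
\delta(x,y)=(y^*Jx)^2+(x^Tx)\,\overline{y^Ty}\;.
\]

\begin{theorem}
\label{teo:3}
Let $\lambda$ be any eigenvalue of $Q\in\mc H$. In the Frobenius norm,
\begin{equation}
\label{real}
\kappa_{\mc H}(\lambda)=\frac12\max_{x\in\mc X\setminus\{0\}}\ \min_{\substack{y\in\mc Y\\ [x,y]=1}}\sqrt{\|x\|_2^2\|y\|_2^2+|y^TJx|^2+|\delta(x,y)|}\;.
\end{equation}
Every worst-case perturbation has rank at most four, and equals
\[
\frac{R+JR^TJ}{2\kappa_{\mc H}(\lambda)}\;,\qquad R=\Re(\rme^{\rmi\theta}yx^*)\;,
\]
for some optimal pair $(x,y)$ and some $\theta$ with $\rme^{-2\rmi\theta}\delta(x,y)\ge0$. Furthermore,
\begin{equation}
\label{sharp}
\kappa_{\mc H}(\lambda)\ge\frac{\kappa(\lambda)}2\;,\qquad\kappa_{\mc H}(\lambda)\ge\frac{\kappa_{\HC}(\lambda)}{\sqrt3}\;.
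\end{equation}
Neither constant can be improved, even for simple eigenvalues and $n=2$.
\end{theorem}

\begin{proof}
Put $u=J^Ty$, and let $Y_\pm=\frac12(ux^*\pm\bar xu^T)$ be the symmetric and skew-symmetric parts of $ux^*$. Expanding the products, we find
\begin{equation}
\label{Y}
\begin{split}
2\|Y_\pm\|_F^2&=\|x\|_2^2\|y\|_2^2\pm|y^TJx|^2\;,\\
2\,\overline{\Tr(Y_\pm^2)}&=(y^*Jx)^2\pm(x^Tx)\,\overline{y^Ty}\;.
\end{split}
\end{equation}
We have $(\rme^{\rmi\theta}yx^*)|_{\mc H}=J\,\Re(\rme^{\rmi\theta}Y_+)=\frac12(R+JR^TJ)$. Every complex symmetric $Y$ satisfies $2\|\Re Y\|_F^2=\|Y\|_F^2+\Re\Tr(Y^2)$. Therefore
\[
4\|(\rme^{\rmi\theta}yx^*)|_{\mc H}\|_F^2=\|x\|_2^2\|y\|_2^2+|y^TJx|^2+\Re\big(\rme^{-2\rmi\theta}\delta(x,y)\big)\;,
\]
and maximizing over $\theta$ gives
\begin{equation}
\label{hR}
4h_{\mc H}(x,y)^2=\|x\|_2^2\|y\|_2^2+|y^TJx|^2+|\delta(x,y)|\;.
\end{equation}
For unstructured perturbations $h(x,y)=\|x\|_2\|y\|_2\le2h_{\mc H}(x,y)$, so \eqref{transfer} yields the first bound in \eqref{sharp}. In particular $\kappa_{\mc H}(\lambda)>0$. Formula \eqref{real} and the form of the worst-case perturbations now follow from Theorem \ref{teo:1}. Their rank is at most four because $R$ has rank at most two.

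For the second bound, we combine \eqref{Y} with $|\Tr(Y_-^2)|\le\|Y_-\|_F^2$:
\[
2|y^*Jx|^2\le2|\Tr(Y_+^2)|+2|\Tr(Y_-^2)|\le|\delta(x,y)|+\|x\|_2^2\|y\|_2^2\;.
\]
By \eqref{hC} and \eqref{hR},
\[
4h_{\HC}(x,y)^2\le3\|x\|_2^2\|y\|_2^2+|\delta(x,y)|\le12\,h_{\mc H}(x,y)^2\;,
\]
and \eqref{transfer} applies once more. Both constants are shown to be optimal in Example 4.2.
\end{proof}

\begin{remark}
\label{rem:3}
For a simple eigenvalue, the phase condition in \cite[Theorem 3.1]{BN12} says that $\delta(x,y)$ is real, and \eqref{real} evaluates the maximum given there. That theorem is preceded by the inequality $\kappa_{\HC}(\lambda)/\sqrt2\le\kappa_{\mc H}(\lambda)$, on which it does not depend. By \eqref{sqrt2} the inequality is true with $\mc H+\rmi\mc H$ in place of $\HC$. By Example 4.2 it is false for $\HC$.
\end{remark}

The first bound in \eqref{sharp} has analogues in other norms. Recall that the Schatten $p$-norm is the $\ell^p$ norm of the singular values.

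\begin{proposition}
\label{prop:4}
Let $\lambda$ be any eigenvalue of $Q\in\mc H$.

\noindent
1) In the Schatten $p$-norm with $1\le p\le2$, we have $\kappa_{\mc H}(\lambda)\ge4^{-1/p}\kappa(\lambda)$, and the constant is optimal.

\noindent
2) In the spectral norm, $\kappa_{\mc H}(\lambda)\ge\frac{\pi}{4\sqrt2}\,\kappa(\lambda)$. If $r=1$, then $\kappa_{\mc H}(\lambda)\ge\kappa(\lambda)/\sqrt2$, and this last constant is optimal.
\end{proposition}

\begin{proof}
A worst-case perturbation $E$ for the Frobenius norm satisfies $\rho(NE)\ge\|N\|_2/2$. Having rank at most four, it has Schatten $p$-norm at most $4^{1/p-1/2}$. This gives the bound in 1).

For 2), we show that in the spectral norm
\begin{equation}
\label{h2}
h_{\mc H}(x,y)\ge\|x\|_2\|y\|_2/\sqrt2\;.
\end{equation}
This implies $\gamma_{\mc H}(\lambda)\ge\gamma(\lambda)/\sqrt2\ge\kappa(\lambda)/\sqrt2$, and the two bounds then follow from \eqref{pi4} and Remark \ref{rem:1}.

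After scaling $x$ and $u=J^Ty$ by complex numbers, we may assume
\[
x=x_1\cos\alpha+\rmi x_2\sin\alpha\;,\qquad u=u_1\cos\beta+\rmi u_2\sin\beta\;,\qquad\alpha,\beta\in[0,\pi/4]\;,
\]
where $X=(x_1\ x_2)$ and $U=(u_1\ u_2)$ are real with orthonormal columns. Note that $y^*JSx=u^*Sx$. We use the block version of the Householder construction. If $V,W$ are real matrices of the same size with orthonormal columns, and $V^TW$ is symmetric, then $(V+W)^T(V-W)=0$. Hence the real symmetric orthogonal matrix $S$ which is $I$ on $\range(V+W)$ and $-I$ on its orthogonal complement satisfies $SV=W$ and $SW=V$.

The choice $V=x_1$, $W=u_1$ gives
\[
u^*Sx=\cos\alpha\cos\beta+(u_2^TSx_2)\sin\alpha\sin\beta\ge\cos(\alpha+\beta)\;.
\]
Next, let $G_\phi$ be the plane rotation through the angle $\phi$. The skew-symmetric part of the $2\times2$ matrix $X^TUG_\phi$ changes sign when $\phi$ increases by $\pi$, so it vanishes for some $\phi$. The choice $V=X$, $W=UG_\phi$ gives
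\[
u^*Sx=\cos\phi\,\cos(\alpha-\beta)-\rmi\sin\phi\,\sin(\alpha+\beta)\;.
\]
This has modulus at least $\sin(\alpha+\beta)$, because
\[
\cos(\alpha-\beta)-\sin(\alpha+\beta)=(\cos\alpha-\sin\alpha)(\cos\beta-\sin\beta)\ge0\;.
\]
One of $\cos(\alpha+\beta)$ and $\sin(\alpha+\beta)$ is at least $1/\sqrt2$, which proves \eqref{h2}. The optimality statements are verified in Example 4.2.
\end{proof}

\begin{remark}
\label{rem:4}
Proposition \ref{prop:3} has no real counterpart for multiple eigenvalues. Take $Q=0$, so that $\lambda=0$ and $N=I$. The spectrum of $E\in\mc H$ is symmetric about the origin, whence $2\rho(E)^2\le\|E\|_F^2$. Thus $\kappa_{\mc H}(0)\le1/\sqrt2$ in the Frobenius norm, whereas both $\kappa_{\HC}(0)$ and the real unstructured condition number equal $1$. So the identities in \cite[Remarks 3.2 and 3.3]{BN12} do not extend to all multiple eigenvalues.
\end{remark}

\section{Numerical examples}
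\label{sec:4}

All the values in this section come from closed-form expressions.

\medskip
\noindent{\bf Example 4.1.} At a multiple eigenvalue, projecting the unstructured worst-case perturbation need not give the structured one. Let
\[
Q=\begin{pmatrix}A&G\\0&-A^T\end{pmatrix},\qquad A=\begin{pmatrix}1&4&0\\0&2&0\\0&0&1\end{pmatrix},\qquad G=\diag(0,0,-6)\;.
\]
The eigenvalue $\lambda=1$ is double and semisimple. In terms of the canonical basis, $N=e_1y_1^T+e_3y_2^T$ with $y_1=e_1-4e_2$ and $y_2=e_3-3e_6$. Hence
\[
M=e_1(e_4-4e_5)^T+e_3(3e_3+e_6)^T
\]
is an orthogonal direct sum of two rank-one matrices, with norms $\sqrt{17}$, $\sqrt{10}$ and traces $0$, $3$. The numerical radius of a direct sum is the larger of those of the summands, so by Theorem \ref{teo:2} the summands can be treated separately. Using \eqref{hC}, we find in the Frobenius norm
\[
\kappa(\lambda)=\sqrt{17}\;,\qquad\kappa_{\HC}(\lambda)=\max\big\{\sqrt{17/2},\sqrt{19/2}\big\}=\sqrt{19/2}\;.
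\]
The unstructured maximum is attained at $y_1e_1^T/\sqrt{17}$, whose normalized projection only yields $\sqrt{17/2}$. The structured maximum comes from the optimal pair $(e_3,y_2)$.

\medskip
\noindent{\bf Example 4.2.} For $\tau>0$ and $s\ge0$, let
\[
Q=\begin{pmatrix}A&-s(A+A^T)\\0&-A^T\end{pmatrix}\in\mc H\;,\qquad A=\begin{pmatrix}1&1/\tau\\-\tau&1\end{pmatrix}.
\]
The eigenvalue $\lambda=1+\rmi$ is simple, with eigenvectors
\[
x=\begin{pmatrix}a\\0\end{pmatrix},\quad y=\begin{pmatrix}z\\-sz\end{pmatrix},\qquad\text{where}\quad a=\begin{pmatrix}1\\ \rmi\tau\end{pmatrix},\quad z=\begin{pmatrix}\tau\\ \rmi\end{pmatrix}.
\]
We have $y^*x=2\tau$, $y^*Jx=2s\tau$, $y^TJx=0$, and
\[
\|x\|_2^2\|y\|_2^2=(1+s^2)(1+\tau^2)^2\;,\qquad\delta(x,y)=4s^2\tau^2-(1+s^2)(1-\tau^2)^2\;.
\]

First take $\tau=1$ and $s=0$, so that $\kappa(\lambda)=1$. For every $\theta$, the matrix $\Re(\rme^{\rmi\theta}za^*)$ is a rotation, and so the four singular values of $(\rme^{\rmi\theta}yx^*)|_{\mc H}$ equal $1/2$. By H\"older's inequality, in the Schatten $p$-norm $h_{\mc H}(x,y)\le\frac12\,4^{1-1/p}$, whence $\kappa_{\mc H}(\lambda)\le4^{-1/p}$. Thus equality holds in Proposition \ref{prop:4}, part 1), and in the first bound of \eqref{sharp}.

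Now take $\tau=\sqrt2-1$, so that $1-\tau^2=2\tau$ and $1+\tau^2=2\sqrt2\,\tau$. In the Frobenius norm, \eqref{hC} and \eqref{hR} give
\[
\kappa(\lambda)^2=2+2s^2\;,\qquad\kappa_{\HC}(\lambda)^2=\frac{2+3s^2}2\;,\qquad\kappa_{\mc H}(\lambda)^2=\frac{3+2s^2}4\;.
\]
The ratio $\kappa_{\HC}(\lambda)/\kappa_{\mc H}(\lambda)$ exceeds $\sqrt2$ for every $s>1$, and tends to $\sqrt3$ as $s\to\infty$; see Table \ref{tab1}.

\begin{table}[tbh!]
\begin{center}
\begin{tabular}{c|c|c|c|c}
$s$ & $\kappa(\lambda)$ & $\kappa_{\HC}(\lambda)$ & $\kappa_{\mc H}(\lambda)$ & $\kappa_{\HC}(\lambda)/\kappa_{\mc H}(\lambda)$\\
\hline
$0$ & $1.4142$ & $1.0000$ & $0.8660$ & $1.1547$\\
$1$ & $2.0000$ & $1.5811$ & $1.1180$ & $1.4142$\\
$2$ & $3.1623$ & $2.6458$ & $1.6583$ & $1.5954$\\
$10$ & $14.2127$ & $12.2882$ & $7.1239$ & $1.7249$
\end{tabular}
\end{center}
\caption{Example 4.2 with $\tau=\sqrt2-1$, in the Frobenius norm.}\label{tab1}
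\end{table}

For the same $\tau$, let $E\in\mc H$ with $\|E\|_2\le1$, and let $L$ be its lower left block. This block is real symmetric with rows of length at most one, so
\[
|z^*La|=\tau\,|L_{11}+L_{22}-2\rmi L_{12}|\le2\tau\;.
\]
Therefore $|y^*Ex|\le\|z\|_2\|a\|_2+2s\tau=2\tau(\sqrt2+s)$, and $\kappa_{\mc H}(\lambda)\le\sqrt2+s$ in the spectral norm. Letting $s\to\infty$ shows that the constant $1/\sqrt2$ in Proposition \ref{prop:4} is optimal.

\medskip
\noindent{\bf Example 4.3.} In the spectral norm, the constant $1/\sqrt2$ fails for double eigenvalues. With blocks of order two, let
\[
C=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\quad A=\begin{pmatrix}I&I\\-I&I\end{pmatrix},\quad K=2\begin{pmatrix}I&C^T\\C&0\end{pmatrix},\quad P_A=\frac12\begin{pmatrix}I&-\rmi I\\ \rmi I&I\end{pmatrix}.
\]
Here $P_A$ is the spectral projector of $A$ for its semisimple double eigenvalue $\lambda=1+\rmi$. For $\varepsilon>0$, put $D_\varepsilon=\diag(\varepsilon^{-1}I,I,\varepsilon I,I)$ and
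\[
T_\varepsilon=D_\varepsilon\begin{pmatrix}I_4&K\\0&I_4\end{pmatrix},\qquad Q_\varepsilon=T_\varepsilon\begin{pmatrix}A&0\\0&-A^T\end{pmatrix}T_\varepsilon^{-1}\;.
\]
Since $T_\varepsilon$ is real symplectic, $Q_\varepsilon\in\mc H$. The matrix $M$ associated with $Q_\varepsilon$ and $\lambda$ is
\[
M_\varepsilon=D_\varepsilon\begin{pmatrix}P_AK&P_A\\0&0\end{pmatrix}D_\varepsilon\;,
\]
and, as $\varepsilon\to0$,
\[
\varepsilon^2M_\varepsilon\to M_0\oplus0\;,\qquad M_0=I-\rmi C=\begin{pmatrix}1-\rmi&-\rmi\\ \rmi&1+\rmi\end{pmatrix}.
\]
From $\det M_0=1$ and $\|M_0\|_F^2=6$ we get $\|M_0\|_2=1+\sqrt2$. Let $S=\left(\begin{smallmatrix}s_1&s_3\\s_3&s_2\end{smallmatrix}\right)$ be real with $\|S\|_2\le1$. The eigenvalues $\xi_1,\xi_2$ of $M_0S$ satisfy
\[
\xi_1+\xi_2=(1-\rmi)s_1+(1+\rmi)s_2\;,\qquad(\xi_1-\xi_2)^2=4s_3^2+2\rmi(s_2^2-s_1^2)\;.
\]
By the parallelogram law,
\[
|\xi_1|^2+|\xi_2|^2\le s_1^2+s_2^2+2s_3^2+|s_1^2-s_2^2|=2\big(\max\{s_1^2,s_2^2\}+s_3^2\big)\le2\;.
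\]
So $\rho(M_0S)\le\sqrt2$, with equality for $S=\diag(1,0)$. The maximum in \eqref{kappa} is a continuous homogeneous function of $M$, and for $M_0\oplus0$ it only involves the leading $2\times 2$ block of $J^TE$. Hence, in the spectral norm,
\[
\lim_{\varepsilon\to0}\frac{\kappa_{\mc H}(\lambda)}{\kappa(\lambda)}=\frac{\sqrt2}{1+\sqrt2}=2-\sqrt2<\frac1{\sqrt2}\;.
\]
Since $\gamma_{\mc H}(\lambda)\ge\kappa(\lambda)/\sqrt2$ by \eqref{h2}, we also have $\kappa_{\mc H}(\lambda)<\gamma_{\mc H}(\lambda)$ for small $\varepsilon$.

\section{Conclusions}
\label{sec:5}

In the Frobenius norm, the description of structured conditioning by projections of rank-one matrices extends from simple eigenvalues to all eigenvalues and all real linear structures, once the eigenvectors are selected by the max--min problem \eqref{maxmin}. For real Hamiltonian perturbations this yields the optimal constants $1/2$ and $1/\sqrt3$. For complex Hamiltonian perturbations, \eqref{radius} and \eqref{rank2} give the condition number and a worst-case perturbation in every unitarily invariant norm.

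The real case leaves some questions open when $r>1$. The inner minimization in \eqref{real} is convex, but we have not given an efficient method for the outer maximization. Outside the Frobenius norm, \eqref{pi4} determines $\kappa_{\mc H}(\lambda)$ only within a factor $4/\pi$. In the spectral norm, the infimum of $\kappa_{\mc H}(\lambda)/\kappa(\lambda)$ over all real Hamiltonian matrices and their eigenvalues lies between $\pi/(4\sqrt2)=0.555\ldots$ and $2-\sqrt2=0.585\ldots$, and we do not know its exact value.

\end{document}
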